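# Strong Selection Consistency of Skinny Gibbs: A Short Proof under a Corrected Signal Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof that the Skinny Gibbs posterior of Narisetty, Shen and He (2019) for logistic regression concentrates on the true model, among models of size at most $m$. We assume their prior scaling, bounded covariates, a sparse eigenvalue lower bound, $p\to\infty$, $m^2\log(n\vee p)=o(n)$, and nonzero coefficients exceeding an explicit multiple of $\sqrt{\log(n\vee p)/n}$. All but the last assumption follow from the original conditions. The last also follows when $\log n=O(\log p)$ and either their signal constant is large or the true model size diverges. An example shows that the original statement is false without some such qualification. The proof cancels the part of the integral that a competing model shares with the true one. It uses no maximum likelihood estimator or Laplace approximation, and it treats overfitted and underfitted models by one inequality.

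*Keywords:* Variable Selection; Logistic Regression; Spike and Slab Priors; Strong Selection Consistency; Beta-min Condition

## 1 Introduction

When a regression has many more candidate predictors than relevant ones, a Bayesian analysis must weigh the true model against a very large number of competitors. It is not enough to beat each competitor separately. One wants their combined posterior probability to vanish, a property called strong selection consistency. Johnson and Rossell (2012) and Narisetty and He (2014) established it for linear regression.

Narisetty, Shen and He (2019), hereafter NSH, introduced the Skinny Gibbs sampler for logistic regression. Their main result, Theorem 3.6, asserts strong selection consistency of its stationary distribution. Their techniques were adapted to other priors by Lee and Cao (2021) and Tang and Martin (2024). Lee, Chae and Martin (2025) and Li and Lu (2026) later obtained selection results under weaker signal conditions.

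Logistic marginal likelihoods have no closed form, so the usual approach is to approximate each one and then divide. Each approximation incurs an error that grows with the size of the model, even when the two models differ in a single variable. We instead bound the numerator and the denominator by multiples of the same integral, which is never evaluated. This gives the following results.

- We prove both conclusions of the NSH theorem from three elementary lemmas, over the entire range of dimensions and model sizes that NSH allow, under the signal condition stated as Condition 3.3 below.
- Their upper eigenvalue bound and sub-Gaussian condition are not needed. Our signal condition contains neither the true model size nor a maximum eigenvalue.
- We show that their signal condition, read literally, is insufficient, and that the order of ours cannot be improved.

Section 2 describes the model and the posterior. Section 3 states the results and compares them with earlier work, and Section 4 concludes. Complete proofs follow in the supplementary materials.

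## 2 Variable selection with spike and slab priors

Let $X$ be a fixed $n\times p$ design matrix with rows $x_1,\dots,x_n$, whose columns have mean zero and squared length $n$. The responses $\mathbf E=(E_1,\dots,E_n)'$ are independent and binary, with

$$
\mathbb P[E_i=1]=\psi'(x_i\beta_0),\qquad \psi(z)=\log(1+e^z).
$$

The log-likelihood is $L_n(\beta)=\sum_i\{E_ix_i\beta-\psi(x_i\beta)\}$. A model is a set $k\subset\{1,\dots,p\}$, and the true model $t$ is the support of $\beta_0$.

We write $\mathbb R^k$ for the vectors in $\mathbb R^p$ supported on $k$. Integrals over linear or affine subspaces are taken with respect to Euclidean Lebesgue measure, which is a unit mass in dimension zero.

### 2.1 Prior specification

The prior is of the type introduced by George and McCulloch (1993). Each variable enters the model $Z$ independently with probability $q$. Its coefficient is $N(0,\tau_1^2)$ if it enters and $N(0,\tau_0^2)$ otherwise. The quantities $p,\beta_0,q,\tau_0,\tau_1$ may all depend on $n$.

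### 2.2 The Skinny Gibbs posterior

Let $g$ be the density of twice a Kolmogorov–Smirnov variable. If $s\sim g$ and $Y\mid s\sim N(\eta,s^2)$, then $Y$ is logistic with location $\eta$ (Stefanski 1991). The Skinny Gibbs posterior, Equation (18) of NSH, has density in $(\beta,Y,s,Z=k)$ proportional to

$$
\left\{\frac{q\tau_0}{(1-q)\tau_1}\right\}^{|k|}
\exp\left\{-\frac{\|\beta_k\|_2^2}{2\tau_1^2}-\frac{n+\tau_0^{-2}}{2}\|\beta_{k^c}\|_2^2\right\}
\prod_{i=1}^n\phi(Y_i;x_i\beta_k,s_i^2)\,g(s_i)\,\mathbf 1\{E_i=\mathbf 1\{Y_i\ge0\}\}.
$$

Here $\phi$ is the normal density, and $\beta_k$ is $\beta$ with its coordinates outside $k$ set to zero. We take this formula as the definition of the posterior.

Integrating out $(Y,s)$ turns the product into $e^{L_n(\beta_k)}$. Integrating out $\beta_{k^c}$ gives the factor $\{2\pi/(n+\tau_0^{-2})\}^{(p-|k|)/2}$. Put

$$
\ell(\theta)=L_n(\beta_0+\theta)-L_n(\beta_0),\qquad
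f(\theta)=\ell(\theta)-\frac{\|\beta_0+\theta\|_2^2}{2\tau_1^2}.
$$

Then $P[Z=k\mid\mathbf E]$ is proportional to

$$
w_k=\gamma^{|k|}\int_{\mathbb R^k-\beta_0}e^{f(\theta)}\,d\theta,
\qquad
\gamma=\frac{\rho}{\sqrt{2\pi}\,\tau_1},\qquad
\rho=\frac{q\sqrt{1+n\tau_0^2}}{1-q}. \tag{1}
$$

## 3 Theoretical results

**Notations.** We use $\mathbb P$ and $\mathbb E$ for the sampling distribution and $P[\,\cdot\mid\mathbf E]$ for the posterior. The relation $a_n\asymp b_n$ means that $a_n/b_n$ is bounded away from zero and infinity. The Fisher information is $H=\sum_i\psi''(x_i\beta_0)x_i'x_i$, and $\|\theta\|_H^2=\theta'H\theta$. For a fixed $\delta>0$, let

$$
N=\sqrt n\vee p^{1+\delta}.
$$

**Condition 3.1 (Dimensions).** *We have $p\to\infty$, and the size bound $m=m_n\ge1$ satisfies $|t|\le m$ and $m^2\log(n\vee p)=o(n)$.*

**Condition 3.2 (Design).** *There are constants $C,\lambda>0$ such that $\max_{i,j}|x_{ij}|\le C$, and $\|\theta\|_H^2\ge n\lambda\|\theta\|_2^2$ whenever $\theta\in\mathbb R^{k\cup t}$ with $|k|\le m$.*

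**Condition 3.3 (Signal strength).** *For every $j\in t$, $\ |\beta_{0j}|\ge10\sqrt{\log N/(n\lambda)}$.*

**Condition 3.4 (Prior).** *$n\tau_0^2=O(1)$, $\ n\tau_1^2\asymp N^2$, and $q\asymp p^{-1}$.*

Conditions 3.2 and 3.4 are contained in the assumptions of NSH. They also assume $p\to\infty$ and $\log p=o(n)$, and they take $|t|\le m=(n/\log p)^{(1-d')/2}\wedge p$ with $0<d'\le1$. For large $n$ this gives

$$
\frac{m^2\log(n\vee p)}{n}\le\left(\frac{\log p}{n}\right)^{d'}+\frac{\log n}{n^{d'}}\to0,
$$

so Condition 3.1 holds as well. We return to the signal condition after the theorem.

**Theorem 3.5.** *Assume Conditions 3.1–3.4, and let $\kappa=\delta/\{4(1+\delta)\}$. For all large $n$, with probability at least $1-N^{-\kappa}$,*

$$
\sum_{k\ne t,\ |k|\le m}\frac{P[Z=k\mid\mathbf E]}{P[Z=t\mid\mathbf E]}\le N^{-\kappa}\le p^{-\delta/4}.
$$

*In particular, $P[Z=t\mid\mathbf E,\ |Z|\le m]\to1$ in probability.*

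The signal condition of NSH asks that, for some constant $c>1$,

$$
n\min_{j\in t}\beta_{0j}^2\ge c\,|t|\,\Lambda\log p,
\qquad \Lambda=\max_{|k|\le c|t|}\lambda_{\max}(X_k'X_k/n)\ge1, \tag{2}
$$

where $X_k$ consists of the columns in $k$. This implies Condition 3.3 as soon as $\lambda c|t|\Lambda\log p\ge100\log N$. Under their assumptions, Theorem 3.5 therefore gives both conclusions of their Theorem 3.6 in each of the following cases:

1. $\log n=O(\log p)$ and $c$ is sufficiently large. When $p\ge\sqrt n$, it suffices that $c\ge100(1+\delta)/\lambda$.
2. $\log n=O(\log p)$, $|t|\Lambda\to\infty$, and $c>1$ is arbitrary.
3. $p$ grows arbitrarily slowly, $\log p$ is replaced by $\log(n\vee p)$ in (2), and $c\ge100(1+\delta)/\lambda$.

Lee and Cao (2021) state their group selection analogue with restrictions of the first kind. The next result shows that some qualification of (2) is unavoidable.

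**Proposition 3.6.** *Let $n$ run through the powers of two, and let $X$ consist of $p$ nonconstant columns of a Sylvester–Hadamard matrix, where $p\to\infty$. Assume Condition 3.4 and $m\ge1$. Let $t=\{1\}$ and $\beta_{01}=b>0$, with*

$$
nb^2\to\infty,\qquad nb^2\le4\log N.
$$

*Then $P[Z=t\mid\mathbf E,\ |Z|\le m]\to0$ in probability. In particular, $nb^2=c\log p$ gives an inconsistent posterior satisfying all the conditions of NSH if $1<c\le4$, or if $c>1$ is arbitrary and $\log p=o(\log n)$.*

**Remark 1 (Idea of the proof).** Write a point of model $k$ as $\beta_0+\theta$ with $\theta=u+v$. Here $u$ lies in a subspace shared by $k$ and $t$, and $v$ is $H$-orthogonal to that subspace. We expand $\ell(u+v)-\ell(u)$ in $v$ only, so the integral over $u$ cancels against the true model.

The remainder in this expansion involves $\max_i|x_i\theta|$, which still depends on $u$. We remove that dependence by splitting the integral according to the observation $i$ attaining the maximum, and requiring $x_iu=0$ on that piece. The maximum then equals $|x_iv|$, at the price of one extra dimension. The split is needed only when the maximum is large. In that case $v$ is large too, and the resulting loss of likelihood pays for the $n$ pieces.

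### 3.1 Comparisons with existing proofs

The original proof is in the supplement to NSH, which we have not consulted. Lee, Chae and Martin (2025) review the arguments derived from it, which rely on quadratic approximations and Hanson–Wright type inequalities. Their own result, for an empirical prior and a fractional posterior, uses bounds for model-specific maximum likelihood estimators and a Laplace approximation. It requires $|t|^3\log p=o(n)$.

The closest and most direct argument we know is that of Li and Lu (2026). They bound marginal likelihoods between Gaussian integrals with relative curvature error $\varepsilon_n$, and handle underfitted models by a further comparison on affine slices. Because the error accumulates over the shared coordinates, they need $\varepsilon_n(|t|+\log p)=o(\log p)$. For fixed-design logistic regression they verify this under two-sided eigenvalue bounds, third and fourth moment conditions on the design, and the rates $|t|^2\log p=o(n)$ and $|t|^3=o(n\log p)$.

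Both papers already reach signals of order $\sqrt{\log p/n}$, and both cover likelihoods that we do not consider. Their sparsity conditions, however, do not cover the full range of NSH, where $|t|$ can be of order $n^{0.49}$ for polynomially growing $p$. In our proof no error accumulates over the shared coordinates. The only probabilistic tool is Markov's inequality, together with the fact that a likelihood ratio has mean one.

Several ingredients are borrowed.

- The use of $|\psi'''|\le\psi''$ follows Bach (2010).
- Orthogonalizing against a nuisance parameter is classical (Cox and Reid 1987). Shifting that parameter inside a posterior integral is familiar from semiparametric theory (Bickel and Kleijn 2012; Castillo and Rousseau 2015).
- Summing square roots of posterior masses appears in Walker (2004). Li and Lu (2026) use fractional moments for model selection.
- Nets and localization by concavity are standard.

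We have not seen the split by the extreme observation used elsewhere.

## 4 Conclusion

Under Conditions 3.1–3.4, strong selection consistency of Skinny Gibbs can be proved without a precise approximation to any marginal likelihood. It suffices to expand the likelihood in the directions where two models differ, and in at most one more. The signal threshold has the right order, although we have not optimized its constant. As in the original theorem, the result concerns the posterior on models of size at most $m$, and not the mixing time of the sampler.

## Supplementary materials

### Part A: Proof of Theorem 3.5

Throughout, $n$ is large and every model $k$ has size at most $m$. The letter $B$ denotes a constant that may change between occurrences, but does not depend on $n$, the model, the subspace or the data. Let $\xi=\nabla\ell(0)$ be the score, and put

$$
R=(n\log N)^{1/4},\qquad a=C\sqrt{\frac{2m}{n\lambda}},\qquad \varepsilon=aR.
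$$

Conditions 3.1 and 3.4 give

$$
\varepsilon\to0,\qquad m\log N=o(R^2),\qquad R\le\sqrt n,\qquad
\tau_1^{-2}=O(1),\qquad \rho\asymp\frac1p,\qquad \frac{\gamma}{\sqrt n}\asymp\frac1{pN}. \tag{3}
$$

Condition 3.2 and the Cauchy–Schwarz inequality give

$$
\|X\theta\|_\infty\le a\|\theta\|_H\qquad\text{for }\theta\in\mathbb R^{k\cup t}. \tag{4}
$$

**Lemma A.1 (Expansion in one direction).** *Let $\theta=u+v$, where $u,v\in\mathbb R^{k\cup t}$, $u'Hv=0$ and $\|\theta\|_H\le R$. Then*

$$
\left|\ell(\theta)-\ell(u)-\xi'v+\tfrac12\|v\|_H^2\right|
\le R\|v\|_H\left(\|X\theta\|_\infty+a\|v\|_H\right). \tag{5}
$$

*In particular, taking $u=0$,*

$$
\left|\ell(\theta)-\xi'\theta+\tfrac12\|\theta\|_H^2\right|\le2\varepsilon\|\theta\|_H^2. \tag{6}
$$

*Proof.* Since $|\psi'''|\le\psi''$, the ratio $\psi''(\eta+z)/\psi''(\eta)$ lies between $e^{-|z|}$ and $e^{|z|}$. Hence, for $|z|\le1$,

$$
|\psi'(\eta+z)-\psi'(\eta)-\psi''(\eta)z|\le\psi''(\eta)(e^{|z|}-1-|z|)\le\psi''(\eta)z^2.
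$$

Let $y=u+\alpha v$ with $0\le\alpha\le1$. Orthogonality gives $\|y\|_H\le R$, so $\|Xy\|_\infty\le\varepsilon\le1$. Therefore

$$
|v'\{\nabla\ell(y)-\xi+Hy\}|
\le\sum_i\psi''(x_i\beta_0)(x_iy)^2|x_iv|
\le\|Xy\|_\infty R\|v\|_H.
$$

Now $v'Hy=\alpha\|v\|_H^2$, and (4) gives $\|Xy\|_\infty\le\|X\theta\|_\infty+a\|v\|_H$. Integrating over $\alpha$ proves (5). ∎

**Lemma A.2 (Score on a subspace).** *For a nonrandom subspace $V\subset\mathbb R^{k\cup t}$, let $S(V)=\sup\{\xi'v:v\in V,\ \|v\|_H\le1\}$. Then*

$$
\mathbb E\exp\{(S(V)\wedge R)^2/3\}\le6\cdot41^{\dim V}.
$$

*Proof.* We may assume $V\neq\{0\}$. Take a maximal $1/20$-separated subset of the unit sphere of $(V,\|\cdot\|_H)$. By comparing volumes, it has at most $41^{\dim V}$ points. By maximality, one of its points $y$ satisfies $\xi'y\ge0.95\,S(V)$.

If $S(V)>x$ with $0<x\le R$, then (6) gives $\ell(xy)\ge(0.45-2\varepsilon)x^2\ge0.4x^2$. For each fixed $y$ we have $\mathbb Ee^{\ell(xy)}=1$, so Markov's inequality and a union bound give

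$$
\mathbb P[S(V)>x]\le41^{\dim V}e^{-0.4x^2}.
$$

The expectation in the lemma is thus at most $1+41^{\dim V}\int_0^\infty\frac{2x}{3}e^{-x^2/15}dx=1+5\cdot41^{\dim V}$. ∎

**Lemma A.3 (Weight of the true model).** *For a subspace $U$ of codimension $\nu$ in $\mathbb R^t$, let*

$$
I(U)=\int_{u\in U,\ \|u\|_H\le R}e^{\ell(u)}\,du.
$$

*Then $w_t\ge B^{-1}\gamma^{|t|}n^{-\nu}I(U)$.*

*Proof.* On $\mathbb R^t$, the eigenvalues of $-\nabla^2f$ are at most $nC^2m/4+\tau_1^{-2}\le n^2$. Thus

$$
f(u+z)\ge f(u)+z'\nabla f(u)-n^2\|z\|_2^2/2.
$$

Exponentiate and integrate over $z$ in the Euclidean orthogonal complement of $U$ in $\mathbb R^t$. The linear term can only increase this Gaussian integral, so $w_t\ge\gamma^{|t|}n^{-\nu}\int_Ue^{f(u)}du$.

Since $\eta^2\psi''(\eta)\le\eta^2e^{-|\eta|}\le1$, we have $\|\beta_0\|_H\le\sqrt n$. If $\|u\|_H\le R\le\sqrt n$, Condition 3.2 therefore gives $\|\beta_0+u\|_2^2\le4/\lambda$. Hence $f(u)\ge\ell(u)-B$ for these $u$, which proves the lemma. ∎

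**Proof of the theorem.**

*Step 1: Distant parameters.* Let $G$ be the event that $S(\mathbb R^{k\cup t})\le R/8$ for every $k$. By Lemma A.2 and (3),

$$
\mathbb P[G^c]\le(p+1)^m\cdot6\cdot41^{2m}e^{-R^2/192}\le N^{-1}.
$$

On $G$, inequality (6) gives $\ell(\theta)\le-R^2/4$ for all $\theta\in\mathbb R^{k\cup t}$ with $\|\theta\|_H=R$. As $\ell$ is concave and $\ell(0)=0$, the same bound holds when $\|\theta\|_H>R$. By (1), the total contribution of these $\theta$ to $\sum_kw_k$ is at most

$$
e^{-R^2/4}\sum_k\rho^{|k|}\le e^{-R^2/4}(1+\rho)^p\le Be^{-R^2/4}.
$$

Lemma A.3 with $U=\{0\}$ gives $w_t\ge B^{-1}(\gamma/n)^{|t|}\ge B^{-1}N^{-4m}$. By (3), the contribution on $G$ is therefore at most $N^{-1}w_t$.

*Step 2: Splitting by the extreme observation.* Fix $k\ne t$, and put

$$
D=|k\setminus t|+|t\setminus k|\ge1,\qquad h=|t\setminus k|,\qquad T=10\sqrt{\log N}.
$$

The remaining region $\{\theta\in\mathbb R^k-\beta_0:\|\theta\|_H\le R\}$ is covered by its subsets

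$$
A_0=\{\|X\theta\|_\infty\le aT\},\qquad
A_i=\{|x_i\theta|=\|X\theta\|_\infty>aT\},\quad i=1,\dots,n.
$$

Let $w_{k,i}$ be the contribution of $A_i$ to $w_k$. Fix $i\in\{0,\dots,n\}$, and set $x_0=0$ and $\iota=\mathbf 1\{i\ge1\}$. Define the nonrandom subspaces

$$
U=\{u\in\mathbb R^{k\cap t}:x_iu=0\},\qquad
V=\{v\in\mathbb R^{k\cup t}:u'Hv=0\text{ for all }u\in U\}.
$$

Then $\mathbb R^{k\cup t}=U\oplus V$ and $\dim V\le D+1$. The codimension of $U$ in $\mathbb R^t$ is $\nu\le h+\iota$.

For $\theta\in A_i$, write $\theta=u+v$ with $u\in U$ and $v\in V$, and let $r=\|v\|_H$. We claim that

$$
\|X\theta\|_\infty\le a(T\vee r),\qquad r^2\ge(h\vee\iota)T^2. \tag{7}
$$

For $i=0$, the first bound holds by definition. For $i\ge1$, we have $aT<\|X\theta\|_\infty=|x_iv|\le ar$, which gives both the first bound and $r>T$. Finally, $v$ agrees with $-\beta_0$ on $t\setminus k$, so Conditions 3.2 and 3.3 give $r^2\ge hT^2$. This proves (7).

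By (7), the right side of (5) is at most $2\varepsilon(T^2+r^2)$. With $S=S(V)$, we also have $\xi'v\le Sr\le\frac23S^2+\frac38r^2$. Consequently

$$
\begin{aligned}
\ell(\theta)-\ell(u)
&\le\tfrac23S^2-\left(\tfrac18-2\varepsilon\right)r^2+2\varepsilon T^2\\
&\le\tfrac23S^2-\frac{r^2}{50}+\{200\varepsilon-5(h+\iota)\}\log N.
\end{aligned} \tag{8}
$$

The second line uses $\frac18-2\varepsilon\ge\frac1{50}+\frac1{10}$ and, from (7), $r^2/10\ge5(h+\iota)\log N$.

*Step 3: Cancelling the shared integral.* Let $F$ be the set of points of $\mathbb R^k-\beta_0$ that are Euclidean-orthogonal to $U$. It is an affine space of dimension $|k|-|t|+\nu\le D+1$, and $\mathbb R^k-\beta_0$ is the disjoint union of the fibers $z+U$ over $z\in F$.

On each fiber $v$ is constant, so $\theta\mapsto u=\theta-v$ is a translation onto $U$. Since $v\in z+U$, we have $r^2\ge n\lambda\|v\|_2^2\ge n\lambda\|z\|_2^2$. Also $\|u\|_H\le R$ on $A_i$. Fubini's theorem gives

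$$
\int_{A_i}e^{\ell(u)-r^2/50}\,d\theta
\le I(U)\int_Fe^{-n\lambda\|z\|_2^2/50}\,dz
\le I(U)\left(\frac{50\pi}{n\lambda}\right)^{(|k|-|t|+\nu)/2}.
$$

Combine this with $f\le\ell$ and (8), and divide by the bound of Lemma A.3. The factor $I(U)$ cancels, leaving

$$
\frac{w_{k,i}}{w_t}\le B^D\left(\frac{\gamma}{\sqrt n}\right)^{|k|-|t|}n^{\nu/2}\,N^{200\varepsilon-5(h+\iota)}\,e^{2S^2/3}.
$$

Here $|k|-|t|=D-2h$ lies between $-D$ and $D$. By (3) and $p\le N$, the power of $\gamma/\sqrt n$ is at most $B^D(pN)^{-D}N^{4h}$. Moreover $n^{\nu/2}\le N^{h+\iota}$. Hence

$$
\frac{w_{k,i}}{w_t}\le B^D(pN)^{-D}N^{200\varepsilon-4\iota}\,e^{2S^2/3}. \tag{9}
$$

*Step 4: Summing over models.* Let $W=\sum_{k\ne t}\sum_{i=0}^nw_{k,i}/w_t$. On $G$ we have $S\le R$, so Lemma A.2 bounds the expected square root of (9) on that event. There are at most $p^D$ models with a given $D$, and the square root is subadditive. Thus

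$$
\mathbb E\big[\mathbf 1_G\sqrt W\,\big]
\le N^{100\varepsilon}(1+nN^{-2})\sum_{D\ge1}\left(B\sqrt{p/N}\right)^D
\le N^{-2\kappa+o(1)},
$$

because $n\le N^2$ and $p/N\le N^{-4\kappa}$. Markov's inequality gives

$$
\mathbb P\big[G\cap\{W>N^{-\kappa}/2\}\big]\le N^{-3\kappa/2+o(1)}.
$$

Together with Step 1, this shows that, outside an event of probability at most $N^{-1}+N^{-3\kappa/2+o(1)}\le N^{-\kappa}$,

$$
\sum_{k\ne t}\frac{w_k}{w_t}\le N^{-1}+\tfrac12N^{-\kappa}\le N^{-\kappa}\le p^{-\delta/4}.
$$

Finally, $P[Z=t\mid\mathbf E,\ |Z|\le m]=(1+\sum_{k\ne t}w_k/w_t)^{-1}$, which tends to one in probability. ∎

### Part B: Proof of Proposition 3.6

Since $p<n$, we have $\log N=O(\log n)$, and hence $b\to0$. Put $Q=\sum_ix_{i1}(E_i-\frac12)$. In model $t$, the log-likelihood ratio of the coefficient $y$ against zero is $Qy-n\log\cosh(y/2)$. By (1),

$$
\frac{w_t}{w_\varnothing}\le\gamma\int_{\mathbb R}\exp\{Qy-n\log\cosh(y/2)\}\,dy.
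$$

The mean of $Q$ is $\frac n2\tanh(b/2)\in[0,nb/4]$, and its variance is at most $n/4$. As $nb^2\to\infty$, Chebyshev's inequality gives $|Q|\le nb/3\le n/18$ with probability tending to one.

For $|y|\le1$ we have $\log\cosh(y/2)\ge y^2/8-y^4/192\ge y^2/9$. By convexity, $\log\cosh(y/2)\ge|y|/9$ for $|y|\ge1$. Splitting the integral at $|y|=1$ gives, with probability tending to one,

$$
\frac{w_t}{w_\varnothing}
\le\gamma\left(3\sqrt{\frac\pi n}\,e^{9Q^2/(4n)}+\frac{36}{n}\right)
\le\frac{Be^{nb^2/4}}{pN}\le\frac Bp\to0.
$$

This ratio bounds $P[Z=t\mid\mathbf E,\ |Z|\le m]$, so the first assertion follows.

Now let $nb^2=c\log p$. In both cases of the proposition, $nb^2\le4\log N$ for large $n$. It remains to check the conditions of NSH, in their numbering.

- Their Condition 3.2 holds because $p\to\infty$ and $p<n$.
- We have $X'X=nI$ and $H=n\psi''(b)I$, with $\psi''(b)\to1/4$. Their Conditions 3.3(a) and (b) thus hold with $C=1$, $\lambda=1/5$, $d=0$ and $d'=1/2$.
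- By Hoeffding's lemma, the independent standardized residuals are sub-Gaussian with variance proxy $1/\{4\psi''(b)\}\to1$. Their Condition 3.3(c) thus holds for every $\delta^*>0$, in particular for some $\delta^*<\delta$.
- Their size bound $m_n$ diverges, so $c|t|\le m_n$ eventually. Since $\Lambda=1$, (2) holds with equality. This is their Condition 3.4.
- Any prior satisfying their Condition 3.5 satisfies our Condition 3.4, and may be used above. ∎

## References

Bach, F. (2010), "Self-concordant Analysis for Logistic Regression," *Electronic Journal of Statistics*, 4, 384–414.

Bickel, P. J. and Kleijn, B. J. K. (2012), "The Semiparametric Bernstein–von Mises Theorem," *Annals of Statistics*, 40, 206–237.

Castillo, I. and Rousseau, J. (2015), "A Bernstein–von Mises Theorem for Smooth Functionals in Semiparametric Models," *Annals of Statistics*, 43, 2353–2383.

Cox, D. R. and Reid, N. (1987), "Parameter Orthogonality and Approximate Conditional Inference," *Journal of the Royal Statistical Society, Series B*, 49, 1–39.

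George, E. I. and McCulloch, R. E. (1993), "Variable Selection via Gibbs Sampling," *Journal of the American Statistical Association*, 88, 881–889.

Johnson, V. E. and Rossell, D. (2012), "Bayesian Model Selection in High-dimensional Settings," *Journal of the American Statistical Association*, 107, 649–660.

Lee, J., Chae, M., and Martin, R. (2025), "Advances in Bayesian Model Selection Consistency for High-dimensional Generalized Linear Models," arXiv:2408.04359.

Lee, K. and Cao, X. (2021), "Bayesian Group Selection in Logistic Regression with Application to MRI Data Analysis," *Biometrics*, 77, 391–400; arXiv:1912.01833.

Li, H. and Lu, X. (2026), "Bernstein–von Mises Theorem for Sparse Generalized Linear Models," arXiv:2605.27137.

Narisetty, N. N. and He, X. (2014), "Bayesian Variable Selection with Shrinking and Diffusing Priors," *Annals of Statistics*, 42, 789–817.

Narisetty, N. N., Shen, J., and He, X. (2019), "Skinny Gibbs: A Consistent and Scalable Gibbs Sampler for Model Selection," *Journal of the American Statistical Association*, 114, 1205–1217.

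Stefanski, L. A. (1991), "A Normal Scale Mixture Representation of the Logistic Distribution," *Statistics and Probability Letters*, 11, 69–70.

Tang, Y. and Martin, R. (2024), "Empirical Bayes Inference in Sparse High-dimensional Generalized Linear Models," arXiv:2303.07854.

Walker, S. (2004), "New Approaches to Bayesian Consistency," *Annals of Statistics*, 32, 2028–2043.
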